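# When Does a Prior Pay for Anytime Validity? A Dimension Threshold for Bayes-assisted Confidence Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Anytime validity enlarges a confidence region, and a good prior guess shrinks it. Bayes-assisted prediction-powered inference has both features, the guess being that the predictor is unbiased. We ask whether the second effect can cancel the first. Can a confidence sequence that is valid at every parameter value be smaller than the classical *fixed-time* ball at every sample size, in expected volume, when the guess is right? For a $d$-dimensional Gaussian mean we settle this at every confidence level. It is impossible for $d=1$. For $d=2$, the best confidence sequence ties with the fixed-time disc exactly. For every $d\ge3$, an explicit intersection of balls is strictly smaller. When the guess is a subspace, we determine the optimal squared radius up to $o(1)$ as the error level vanishes, and the threshold becomes codimension three.

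## 1 Introduction

Prediction-powered inference (PPI) [1] estimates a parameter from machine learning predictions and uses a labelled sample to correct their bias, called the rectifier. Kilian, Cortinovis and Caron [2] add two ingredients. They replace the confidence interval by a confidence sequence, which may be monitored continuously, and they place a zero-centred prior on the rectifier. The first ingredient costs width and the second saves it. Their comparisons are between confidence sequences, so they leave open whether the saving can cover the cost.

To make this precise, let $Y_1,Y_2,\ldots$ be i.i.d. $\mathcal N(\mu,I_d)$, with $\mu$ playing the role of the standardised rectifier. Fix $\alpha\in(0,1)$, write $z=\log(1/\alpha)$, and let $q_d$ be the upper $\alpha$-quantile of $\chi^2_d$. The classical region is the ball
$$
\{\mu:\ \|\mu-\overline Y_n\|^2\le q_d/n\}, \tag{1}
$$
which is valid only at a prespecified $n$. Under a $\mathcal N(0,\tau^2I_d)$ prior, the Bayes-assisted sequence of [2, §S4.2] is
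$$
\Big\{\mu:\ \|\mu-\overline Y_n\|^2\le \frac1n\Big(2z+d\log(1+n\tau^2)+\frac{\|\overline Y_n\|^2}{\tau^2+1/n}\Big)\Big\}. \tag{2}
$$
Its volume relative to (1) diverges. The law of the iterated logarithm rules out a bounded ratio at all parameter values, for any confidence sequence. A prior, however, singles out one value. We therefore ask:

> Is there a confidence sequence, valid for all $\mu$, whose expected volume at $\mu=0$ is at most the volume of (1) for every $n$?

The answer depends on the dimension and not on $\alpha$. It is no for $d=1$ and yes for $d\ge2$. For $d=2$ there is no room to spare: the running intersection of (2), with $\tau=0$ and continuous monitoring, has expected area exactly $2\pi z/n$. This is the area of (1), and it is optimal. For $d\ge3$ there is a strict gain, part of which can be spent on protection against a wrong guess.

Section 2 discusses earlier work. Section 3 reduces the volume problem to a stopping problem. Section 4 gives the threshold for a guessed point and for a guessed subspace. Section 5 carries the construction to PPI with non-Gaussian data, Section 6 evaluates it numerically, and Section 7 discusses limitations. All proofs are in the Supplement.

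## 2 Related Work

Pratt [3] showed that expected volume is an integral of false-coverage probabilities, and used this to minimise volume at a guess for a fixed sample size. Brown, Casella and Hwang [4] treated the multivariate case. The idea underlies the Bayes-assisted intervals of [5] and their use in PPI [6]. Our Theorem 1 is a sequential form of Pratt's argument. The threshold $d\ge3$ also governs the inadmissibility of (1) among fixed-time regions [7, 8]. That is a different comparison, and our proofs do not use it.

Mixture confidence sequences go back to Robbins [9]; see [10, 11] for modern constructions and [12] for informative priors. The iterated-logarithm obstruction is classical [13]. Recent work attains the sharp iterated-logarithm width without Gaussianity [14] and studies the tightness of multivariate sequences [15]. Koning and van Meer [16] show that anytime validity is free if performance is measured at one prespecified horizon. We require it to be free at all sample sizes at once. To our knowledge, no confidence sequence was known to do this, even at a single parameter value.

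Our constructions invert one-sided sequential tests. The bound on expected stopping time behind the case $d=2$ is Wald's [17]. Expansions and optimality properties of expected sample sizes for mixture tests are given in [18, 19, 20], and more recently in [21]. The proof of Theorem 3 follows the change-of-measure approach of [18, 19]. Here, however, volume leads to the moment of order $d/2$ of the stopping time, which must be compared with a chi-square quantile. We make that comparison through the noncentral chi-square law with zero degrees of freedom [22] and a sign-change argument in the style of [23].

## 3 Expected volume of confidence sequences

### 3.1 Background

Let $P_\mu$ and $E_\mu$ refer to i.i.d. $\mathcal N(\mu,I_d)$ data. Put $p=d/2$, and let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$.

**Definition 1 (Confidence sequence).** A $1-\alpha$ confidence sequence (CS) is a sequence of jointly measurable random sets $C_n\subseteq\mathbb R^d$ such that
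$$P_\mu(\mu\in C_n\text{ for all }n\ge1)\ge1-\alpha\qquad\text{for every }\mu\in\mathbb R^d.$$
Each $C_n$ depends on $Y_1,\ldots,Y_n$ and possibly on independent auxiliary randomness.

Joining the partial sums by independent Brownian bridges produces a Brownian motion $B_t$ with drift $\mu$. We write $\overline Y_t=B_t/t$ for real $t>0$.

The guess is a linear subspace $V$ of dimension $j$ and codimension $k=d-j\ge1$. The main case is $V=\{0\}$, that is, $k=d$. Coverage is always required off $V$ as well.

**Definition 2 (Squared radius at the guess).** For a CS $C$, define $\mathcal R_V(C)$ by
$$
\omega_d\,\mathcal R_V(C)^p=\limsup_{n\to\infty}\ \sup_{\theta\in V}\ n^pE_\theta\operatorname{Vol}(C_n).
$$
Let $r_{d,k}$ be the infimum of $\mathcal R_V(C)$ over all $1-\alpha$ confidence sequences.

The same formula applied to the ball (1) gives $q_d$. Our question is thus how $r_{d,k}$ compares with $q_d$.

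### 3.2 Reduction to a stopping problem

Let $Z_t\in\mathbb R^j\times\mathbb R$ be a standard Brownian motion under $\mathbb P$, and let it have drift $(\vartheta,1)$ under $\mathbb Q_\vartheta$, where $\vartheta\in\mathbb R^j$. Write $\mathbb E_\vartheta$ for expectation under $\mathbb Q_\vartheta$. A *level-$\alpha$ rule* is a possibly randomised stopping time $T$ with $\mathbb P(T<\infty)\le\alpha$. Put
$$
S=(1+\|\vartheta\|^2)\,T .
$$
Let $\Pi$ be the probability measure on $\mathbb R^j$ with density
$$
g(\vartheta)=A^{-1}(1+\|\vartheta\|^2)^{-p},\qquad A=\frac{\pi^{j/2}\Gamma(k/2)}{\Gamma(d/2)}=\frac{d\,\omega_d}{k\,\omega_k}.
$$
When $j=0$ there is a single alternative $\mathbb Q$, with expectation $\mathbb E$, and $S=T$.

For $\mu=v+w$ with $v\in V$ and $0\ne w\in V^\perp$, define a process $Z^\mu$ by
$$
Z^\mu_{\|w\|^2t}=\Big(\|w\|\operatorname{proj}_V(B_t-t\mu),\ -\langle w,B_t-t\mu\rangle\Big). \tag{3}
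$$
Its law is $\mathbb P$ under $P_\mu$. Under $P_\theta$ with $\theta\in V$, its law is $\mathbb Q_{(\theta-v)/\|w\|}$.

**Theorem 1 (Sequential Pratt identity).**

(i) For every level-$\alpha$ rule $T$, the sets
$$
C_n=V\cup\{v+w:\ w\neq0,\ \|w\|^2n<T(Z^{v+w})\} \tag{4}
$$
form a $1-\alpha$ CS. For all $n\ge1$ and $\theta\in V$,
$$E_\theta\operatorname{Vol}(C_n)=\omega_d\,n^{-p}\int\mathbb E_\vartheta[S^p]\,\Pi(d\vartheta).$$

(ii) For every $K<\infty$,
$$r_{d,k}^p\ \ge\ m_K:=\inf_T\int\mathbb E_\vartheta[(S\wedge K)^p]\,\Pi(d\vartheta).$$

(iii) If $V=\{0\}$, then $r_{d,d}^p=\inf_T\mathbb E[T^p]$.

The infima are over level-$\alpha$ rules. For a guessed point, the dimension enters only through the exponent $p=d/2$. The cost of waiting is concave for $d=1$, linear for $d=2$ and convex for $d\ge3$.

## 4 Bayes-assisted sequences against the fixed-time ball

### 4.1 A guessed point

Let $V=\{0\}$. For $\lambda\in(0,1]$, consider the level-$\alpha$ rule
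$$T_\lambda=\inf\{t:\lambda Z_t-\lambda^2t/2\ge z\}.$$
Completing the square in (4) gives the convex region
$$
C^\lambda_n=\bigcap_{0<t\le n}D^\lambda_t,\qquad
D^\lambda_t=\Big\{\mu:\ \Big\|\mu-\frac{\overline Y_t}{2-\lambda}\Big\|^2<\frac{\|\overline Y_t\|^2}{(2-\lambda)^2}+\frac{2z}{\lambda(2-\lambda)\,t}\Big\}. \tag{5}
$$
For $\lambda=1$, the ball $D_t^\lambda$ is (2) with $\tau=0$, up to its boundary. For $\lambda<1$, its centre is shrunk towards the guess.

**Theorem 2 (Dimension threshold).** For every $\alpha\in(0,1)$:

(i) If $d=1$, then $r_{1,1}>q_1$. Every CS is longer in expectation at $0$ than the fixed-time interval, by a fixed factor, for infinitely many $n$.

(ii) If $d=2$, then $r_{2,2}=q_2$. The expected area of $C_n^1$ at $0$ equals the area of (1) for every $n$.

(iii) If $d\ge3$, then $r_{d,d}<q_d$. There are $\lambda\in(0,1]$ and $\gamma<1$ such that
$$E_0\operatorname{Vol}(C_n^\lambda)=\gamma\,\omega_d\,(q_d/n)^p\qquad\text{for every }n\ge1.$$
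For $d\in\{3,4\}$ one may take $\lambda=1$.

(iv) As $d\to\infty$, $r_{d,d}/q_d\to1/e$, whereas $\mathcal R_{\{0\}}(C^1)/q_d\to4/e$.

Since $4/e>1$, part (iv) shows that the unshrunk centre of (2) loses the advantage in high dimension.

The proof passes through one intermediate variable. Let $U$ be the sum of a $\mathrm{Poisson}(z)$ number of independent $\chi^2_2$ variables. We show that
$$
\inf_T\mathbb E[T^p]\ \ge\ E[U^p]\ >\ q_d^p\quad(p<1),\qquad\qquad
\inf_\lambda\mathbb E[T_\lambda^p]\ <\ E[U^p]\ <\ q_d^p\quad(p>1).
$$
All three quantities equal $2z$ at $p=1$. The right-hand inequalities hold because $q_d^p$, as a function of $z$, solves the differential equation that $E[U^p]$ would solve if Jensen's inequality were an equality.

The region (5) always contains the guess, so it does not shrink to a point when the guess is wrong. For $d\ge3$, the strict gain allows this to be repaired.

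**Corollary 1 (Robust and non-randomised versions).** Let $d\ge3$ and $\alpha\in(0,1)$.

(i) There are $\delta\in(0,\alpha)$, $\lambda\in(0,1]$ and $c>0$ with the following property. Intersect (5), computed at error level $\alpha-\delta$, with any $1-\delta$ CS. The result is a $1-\alpha$ CS, and its expected volume under $P_\theta$ is smaller than that of (1) whenever $n\|\theta\|^2\le c$.

(ii) Restricting the intersection in (5) to integer $t$ gives a non-randomised CS with the same value of $\mathcal R_{\{0\}}$.

In part (i) one may use a CS of iterated-logarithm width. The result then has that rate at every parameter value, and it beats the fixed-time ball for as long as the guess is statistically indistinguishable from the truth.

### 4.2 A guessed subspace

A predictor may be trusted for only some components of the parameter. The guess is then a subspace. Let $\psi$ denote the digamma function.

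**Theorem 3 (Codimension threshold).** Let $d\ge2$ and $1\le k\le d$. As $\alpha\to0$,
$$
r_{d,k}=2z+(d-k)\log z+2\log\frac{\Gamma(k/2)}{\Gamma(d/2)}+k\Big\{\psi\Big(\frac d2\Big)-\psi\Big(\frac k2\Big)\Big\}+k-2+o(1). \tag{6}
$$
The expansion is attained by (4) with
$$
T=\inf\Big\{t:\int\frac{d\mathbb Q_\vartheta}{d\mathbb P}\Big|_{t}\ \Pi(d\vartheta)\ge\frac1\alpha\Big\}. \tag{7}
$$
Consequently,
$$
r_{d,k}-q_d=(2-k)\log z+2\log\Gamma(k/2)+k\{\psi(d/2)-\psi(k/2)\}+k-2+o(1).
$$
In particular, for all sufficiently small $\alpha$, we have $r_{d,k}<q_d$ if and only if $k\ge3$.

Three correctly guessed directions therefore pay for anytime validity in all $d$ directions. In codimension two the gap tends to $2\{\psi(d/2)-\psi(1)\}$, which vanishes only for $d=2$.

The rule (7) tests a candidate $\mu$ against a prior on $V$ with density proportional to $\|\theta-\mu\|^{-d}$. Unlike the prior in (2), it depends on the candidate. The distance from $\mu$ to $V$ tells the test at which sample size to spend its error probability, and this is why no factor growing with $n$ appears.

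## 5 Anytime-valid, Bayes-assisted PPI

Suppose that the target is the mean $\theta^\star$ of a label $Y\in\mathbb R^d$, and that $f$ is a fixed predictor. As in the experiments of [2], take the unlabelled sample large enough that $E f(X)$ is known. Then $\theta^\star=Ef(X)+\mu$, where $\mu$ is the mean of the i.i.d. residuals $R_i=Y_i-f(X_i)$. The guess $\mu=0$ says that $f$ is unbiased.

Let $\overline R_n$ and $\widehat\Sigma_n$ be the sample mean and covariance of the residuals. The plug-in form of (5), started at time $m$, is
$$
\widehat C_n=\bigcap_{i=m}^n\widehat D_i,\qquad
\widehat D_i=\Big\{u:\ \lambda\,u^\top\widehat\Sigma_i^{-1}(u-\overline R_i)-\frac{\lambda^2}{2}\,u^\top\widehat\Sigma_i^{-1}u<\frac zi\Big\},
$$
with $\widehat D_i=\mathbb R^d$ if $\widehat\Sigma_i$ is singular. The region for $\theta^\star$ is $Ef(X)+\widehat C_n$.

**Proposition 1.** Write $R_i=\mu+\varepsilon_i$, and fix a law for $\varepsilon_i$ with mean zero and finite, positive definite covariance $\Sigma$.

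(i) $\limsup_{m\to\infty}\sup_{\mu}\Pr(\mu\notin\widehat C_n\text{ for some }n\ge m)\le\alpha$.

(ii) If $\mu=0$ and $m$ is fixed, then $n^p\operatorname{Vol}(\widehat C_n)/\sqrt{\det\Sigma}$ converges in distribution to $\operatorname{Vol}(C^\lambda_1)$ under $P_0$. The limit has mean $\omega_d\,\mathbb E[T_\lambda^p]$.

With the same normalisation, the volume of the fixed-time PPI ellipsoid tends to $\omega_dq_d^p$. The comparison in Theorem 2(iii) therefore holds asymptotically under a finite variance alone.

## 6 Numerical illustration

Put $a=z/\lambda$ and $\nu=1-\lambda/2$. With $\mathrm K$ the modified Bessel function of the second kind, the inverse Gaussian moment formula gives
$$\mathbb E[T_\lambda^p]=\Big(\frac a\nu\Big)^p\,\frac{\mathrm K_{p-1/2}(a\nu)}{\mathrm K_{1/2}(a\nu)}.$$
The table evaluates $\mathbb E[T_\lambda^p]/q_d^p$ at $\alpha=0.1$. This is the expected volume of (5) at the guess divided by the volume of (1), and it is the same for every $n$. No simulation is involved.

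| $d$ | 1 | 2 | 3 | 4 | 6 |
|---|---|---|---|---|---|
| $\lambda=1$ | 1.20 | 1 | 0.80 | 0.65 | 0.48 |
| $\lambda=3/4$ | 1.28 | 1.07 | 0.82 | 0.61 | 0.33 |

For $d=1$, the bound through $U$ shows that no CS has a limiting ratio below $1.12$.

## 7 Discussion

The gain is local, as the iterated logarithm forces it to be. It holds at the guess and within a distance of order $n^{-1/2}$ of it. It also concerns expected volume, not diameter. A fixed-time region that exploits the same guess [3, 4] is smaller still.

Three questions remain open. The stopping problem of Theorem 1(iii) is solved exactly here only for $d=2$. For a subspace of positive dimension, we have proved the threshold only for small $\alpha$. Finally, Section 5 treats $Ef(X)$ as known, whereas an unlabelled sample of size comparable to $n$ would make the guess itself noisy.

---

# Supplement

Section S1 collects standard facts, Section S2 proves four lemmas, and Section S3 proves the results of the main text.

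## S1 Additional background

**Linear boundaries.** Let $j=0$, $a=z/\lambda$ and $\nu=1-\lambda/2$. Then $\mathbb P(T_\lambda<\infty)=\alpha$. Under $\mathbb Q$, $T_\lambda$ is the time at which a Brownian motion with drift $\nu$ first reaches $a$. Its density is
$$
f_T(x)=\frac{a}{\sqrt{2\pi}}\,x^{-3/2}\exp\Big\{-\frac{(a-\nu x)^2}{2x}\Big\}. \tag{S1}
$$
It has mean $a/\nu$ and variance $a/\nu^3$. For $\beta\le\nu^2/2$,
$$\mathbb E e^{\beta T_\lambda}=\exp\{a(\nu-\sqrt{\nu^2-2\beta})\}.$$

**The variable $U$.** Let $(U_z)_{z\ge0}$ be a unit-rate compound Poisson process whose jumps are exponential with mean $2$, and write $U=U_z$. It has mean $2z$, variance $8z$, an atom $e^{-z}$ at zero, and
$$
Ee^{\beta U}=\exp\Big\{\frac{2\beta z}{1-2\beta}\Big\},\qquad\beta<\tfrac12. \tag{S2}
$$
On $(0,\infty)$ its density is
$$
f_U(x)=\frac z2\,e^{-z-x/2}\sum_{i\ge0}\frac{(zx/2)^i}{i!\,(i+1)!}
=\frac z2\,e^{-z-x/2}\prod_{i\ge1}\Big(1+\frac{x}{\zeta_i}\Big). \tag{S3}
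$$
Here $\zeta_i=\mathrm j_{1,i}^2/(2z)>0$, where $\mathrm j_{1,i}$ are the positive zeros of the Bessel function $J_1$. The second equality is the product formula for $J_1$ [24, §15.41]. The logarithm of the product is $O(\sqrt x)$ as $x\to\infty$.

## S2 Secondary results

### S2.1 Comparing stopping rules with $U$

In this subsection $j=0$.

**Lemma S1.** Every level-$\alpha$ rule satisfies $\mathbb Ee^{-\beta T}\le Ee^{-\beta U}$ for all $\beta>0$. Hence $\mathbb E[T^p]\ge E[U^p]$ for $0<p\le1$.

*Proof.* Let $L_t=Z_t-t/2$ be the log-likelihood ratio, so that
$$\mathbb E[e^{-L_T};T<\infty]=\mathbb P(T<\infty)\le e^{-z}.$$
Put $u=2\beta$. The process $H_t=\exp\{uL_t-(u^2+u)t/2\}$ is a nonnegative $\mathbb Q$-martingale with $H_0=1$. On $\{T<\infty\}$,
$$
e^{-\beta T}=H_T^{1/(1+u)}\,(e^{-L_T})^{u/(1+u)}.
$$
Hölder's inequality and optional stopping give $\mathbb Ee^{-\beta T}\le e^{-zu/(1+u)}$. By (S2), the right side equals $Ee^{-\beta U}$.

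For $p<1$, integrate using
$$x^p=\frac{p}{\Gamma(1-p)}\int_0^\infty(1-e^{-\beta x})\beta^{-p-1}d\beta.$$
For $p=1$, use $(1-e^{-\beta x})/\beta\uparrow x$ as $\beta\downarrow0$. ∎

**Lemma S2.** Let $p>1$. There is $\lambda\in(0,1)$ with $\mathbb E[T_\lambda^p]<E[U^p]$. If $p\le2$, then also $\mathbb E[T_1^p]\le E[U^p]$.

*Proof.* For $\beta\in[0,1/2)$, put $\lambda=1-2\beta$, so that $\nu=1/2+\beta$. Define
$$
\Delta_\beta(x)=\mathbb Q(T_\lambda>x)-\Pr(U>x).
$$

*Step 1: an orthogonality relation.* Since $\nu^2-2\beta=(1/2-\beta)^2$, we have $\mathbb Ee^{\beta T_\lambda}=e^{2\beta a}=Ee^{\beta U}$. For $\beta=0$, the means of $T_1$ and $U$ agree. In both cases,
$$
\int_0^\infty e^{\beta x}\Delta_\beta(x)\,dx=0. \tag{S4}
$$

*Step 2: $\Delta_\beta$ has exactly two zeros.* By (S1) and (S3), the function $h=\log(f_T/f_U)$ is
$$
h(x)=\text{const}-\frac32\log x-\frac{a^2}{2x}+\frac{1-\nu^2}{2}\,x-\sum_i\log\Big(1+\frac x{\zeta_i}\Big).
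$$
Therefore
$$x^3h''(x)=\frac32x-a^2+\sum_i\frac{x^3}{(\zeta_i+x)^2},$$
which is strictly increasing. So $h''$ has at most one zero, and $h$ has at most three. Also $h\to-\infty$ at $0$, and $h\to+\infty$ at $\infty$ because $\nu<1$.

We have $\Delta_\beta'=f_U-f_T$, $\Delta_\beta(0)=e^{-z}$ and $\Delta_\beta(\infty)=0$. Hence $\Delta_\beta$ is positive and increasing near $0$, and positive for large $x$.

Suppose that $\Delta_\beta$ had three zeros. Its derivative would then vanish before the first, between consecutive ones, and after the last. This gives four zeros of $h$, which is impossible. By (S4), $\Delta_\beta$ is negative somewhere. It therefore has exactly two zeros $x_1(\beta)<x_2(\beta)$, is negative between them, and is positive outside.

*Step 3: choice of $\beta$.* Both zeros are strict sign changes, and $\Delta_\beta(x)$ is continuous in $\beta$. So $x_1$ and $x_2$ are continuous in $\beta$.

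As $\beta\uparrow1/2$, $T_\lambda\to\infty$ in probability. For each $X<\infty$,
$$\inf_{x\le X}\Delta_\beta(x)\ge\mathbb Q(T_\lambda>X)-\Pr(U>0)\longrightarrow e^{-z}>0.$$
Hence $x_1(\beta)\to\infty$.

The continuous function
$$
\beta\mapsto(p-1)\log(x_2/x_1)-\beta(x_2-x_1)
$$
is positive at $0$. It is at most $(x_2-x_1)\{(p-1)/x_1-\beta\}$, so it is negative near $1/2$. Choose $\beta\in(0,1/2)$ at which it vanishes.

For this $\beta$, the strictly log-concave function $x^{p-1}e^{-\beta x}$ takes a common value $c$ at $x_1$ and $x_2$. It exceeds $c$ exactly on $(x_1,x_2)$. By (S4),
$$
\mathbb E[T_\lambda^p]-E[U^p]=p\int_0^\infty\big(x^{p-1}e^{-\beta x}-c\big)\,e^{\beta x}\Delta_\beta(x)\,dx<0.
$$

*Step 4: the case $\lambda=1$.* Here $T_1$ and $U$ have the same mean and variance, so $\int\Delta_0=\int x\Delta_0=0$. For $1<p\le2$, the function $x^{p-1}$ is concave. It lies above its secant through $x_1,x_2$ between those points, and below it outside. Subtracting the secant gives $\int x^{p-1}\Delta_0\le0$. ∎

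### S2.2 Comparing $U$ with the chi-square quantile

**Lemma S3.** For every $z>0$, we have $E[U^p]>q_d^p$ if $p<1$, and $E[U^p]<q_d^p$ if $p>1$.

*Proof.* Let $\xi$ be exponential with mean $2$. For $y\ge0$, define
$$
\Psi(y)=E(y^{1/p}+\xi)^p-y .
$$
This function is continuous and positive. The derivative of $(y^{1/p}+\xi)^p$ in $y$ is $(1+\xi y^{-1/p})^{p-1}$. So $\Psi$ is strictly concave for $p>1$ and strictly convex for $p<1$. Put $J(y)=\int_0^y du/\Psi(u)$, which is strictly increasing.

Regard $q=q_d$ as a function of $z$, with $q=0$ at $z=0$. Differentiating $\Pr(\chi_d^2>q)=e^{-z}$ gives
$$q'=\int_0^\infty(1+x/q)^{p-1}e^{-x/2}dx.$$
Hence
$$
(q^p)'=p\int_0^\infty(q+x)^{p-1}e^{-x/2}\,dx=\Psi(q^p),
$$
and so $J(q^p)=z$.

Now let $M(z)=E[U_z^p]$. The generator of the compound Poisson process gives $M'(z)=E\,\Psi(U_z^p)$. For $z>0$, $U_z$ is not constant. Jensen's inequality therefore gives $(J\circ M)'<1$ if $p>1$, and $(J\circ M)'>1$ if $p<1$. Integrate from $0$ and compare with $J(q^p)=z$. ∎

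### S2.3 A lower bound at a single alternative

Let $d\ge2$, so that $p\ge1$. Fix $\vartheta$ and put $b^2=1+\|\vartheta\|^2$. We measure time by $s=b^2t$. Under $\mathbb Q_\vartheta$, the process
$$W_s=b\{Z_t-(\vartheta,1)t\}$$
is a standard Brownian motion in $s$. Let $N_s$ be its component along the unit vector $(\vartheta,1)/b$. Let $\Xi_s$ be the squared norm of its first $j$ coordinates, divided by $s$. The log-likelihood ratio of $\mathbb Q_\vartheta$ to $\mathbb P$ is then $\ell_t(\vartheta)=s/2+N_s$. Define
$$
\Lambda_s=\frac s2+N_s+\frac{\Xi_s}2-\frac j2\log\frac s2,\qquad
\bar s=2z+j\log z,\qquad
F(s)=\frac{s^p-\bar s^p}{p\,\bar s^{p-1}}.
$$

**Lemma S4.** As $\alpha\to0$,
$$
\mathbb E_\vartheta\Big[F(S\wedge4z)+2e^{z+c-\Lambda_S}\mathbf 1\{0<S<\infty\}\Big]\ge2c+k-o(1),
$$
uniformly over $\vartheta$, over level-$\alpha$ rules, and over $c$ in a bounded set.

*Proof.* It suffices to argue along an arbitrary sequence of $(\alpha,\vartheta,T,c)$ with $\alpha\to0$.

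Split according to whether the log-likelihood ratio at $s=z$ exceeds $0.9z$. This gives
$$
\mathbb Q_\vartheta(S\le z)\le\mathbb Q_\vartheta(N_z>0.4z)+e^{0.9z}\alpha\le2e^{-0.08z}.
$$
Hence the event
$$\mathcal G=\Big\{S>z,\ \sup_{s\le4z}\|W_s\|\le z^{3/5}\Big\}$$
fails with probability smaller than every power of $1/z$.

Put $S'=(S\vee z)\wedge4z$, $x=S'-\bar s$ and $y=\Lambda_{S'}-z-c$. On $\mathcal G\cap\{S>4z\}$ we have $e^{-y}\le e^{-z/2}$ for large $z$. Since $F\ge-\bar s$, the expectation in the lemma is at least
$$\mathbb E_\vartheta[F(S')+2e^{-y};\mathcal G]-o(1).$$

By the definition of $\Lambda$,
$$
x=2y-2N_{S'}-\Xi_{S'}+j\log\frac{S'}{2z}+2c. \tag{S5}
$$
With $\phi(y)=e^{-y}-1+y$, it follows that
$$
F(S')+2e^{-y}=2+2c-2N_{S'}-\Xi_{S'}+j\log\frac{S'}{2z}+\{F(S')-x\}+2\phi(y). \tag{S6}
$$
The last two terms are nonnegative. Optional stopping and the Cauchy–Schwarz inequality give $\mathbb E_\vartheta[N_{S'};\mathcal G]=o(1)$. The logarithmic term is bounded. Also $\Xi_{S'}\le\sup_{z\le s\le4z}\Xi_s$, and this supremum is integrable with a law that does not depend on $z$ or $\vartheta$.

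The claim thus holds along any subsequence on which $\mathbb E_\vartheta[\phi(y);\mathcal G]\to\infty$. We may therefore assume that this expectation is bounded.

Since $|y|\le\phi(y)+1$, we then have $y=O_P(1)$. By (S5),
$$x=-2N_{S'}+O_P(1)=O_P(\sqrt z).$$
In particular, $S'/(2z)\to1$ in probability. Brownian scaling and path continuity show that $\Xi_{S'}$ converges in law to $\chi^2_j$, and $N_{S'}^2/\bar s$ to $\chi_1^2$. Hence
$$\mathbb E_\vartheta[\Xi_{S'};\mathcal G]\to j,\qquad \mathbb E_\vartheta\Big[\log\frac{S'}{2z};\mathcal G\Big]\to0.$$

By Taylor's formula,
$$F(S')-x=(1+o_P(1))\,\frac{(p-1)x^2}{2\bar s},$$
which converges in law to $(d-2)\chi_1^2$. By Fatou's lemma, its expectation on $\mathcal G$ is at least $d-2-o(1)$. Substituting in (S6) gives the lower bound $2+2c-j+(d-2)-o(1)=2c+k-o(1)$. ∎

## S3 Proofs

### S3.1 Proof of Theorem 1

(i) Under $P_\mu$ with $\mu\notin V$, the point $\mu$ is ever excluded only if $T(Z^\mu)<\infty$. This has probability at most $\alpha$. Points of $V$ are never excluded.

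For $\theta\in V$, use Fubini's theorem and substitute $v=\theta-\|w\|\vartheta$:
$$
E_\theta\operatorname{Vol}(C_n)=\int d\vartheta\int_{V^\perp}\|w\|^j\,\mathbb Q_\vartheta(T>n\|w\|^2)\,dw
=\frac{k\omega_k}{d}\,n^{-p}\int\mathbb E_\vartheta[T^p]\,d\vartheta .
$$
The claim follows from $T^p=A\,g(\vartheta)S^p$ and $k\omega_kA=d\omega_d$.

(ii) Let $C$ be a CS with $\mathcal R_V(C)<R<\infty$, and put $\tau_\mu=\inf\{n:\mu\notin C_n\}$. There is $t_0$ such that, for all $t\ge t_0$ and $\theta\in V$,
$$
\int P_\theta(\tau_\mu>t)\,d\mu\le E_\theta\operatorname{Vol}(C_{\lfloor t\rfloor})\le\omega_dR^pt^{-p}.
$$
Multiply by $pt^{p-1}$ and integrate over $[t_0,t_1]$:
$$
\int E_\theta\big[\{(\tau_\mu\wedge t_1)^p-t_0^p\}_+\big]\,d\mu\le p\,\omega_dR^p\log(t_1/t_0). \tag{S7}
$$

For $\mu=v+w\notin V$, the time $T_\mu=\|w\|^2\tau_\mu$ is a level-$\alpha$ rule for $Z^\mu$. Indeed, the $k-1$ coordinates of the rescaled process $B_t-t\mu$ that (3) discards are independent of $Z^\mu$. They have the same law under $P_\mu$ and under every $P_\theta$ with $\theta\in V$, so they count as auxiliary randomness.

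Fix $\epsilon,J,L>0$, and integrate (S7) over those $\theta\in V$ with $\|\theta\|\le L+J\epsilon/\sqrt{t_0}$. On the left side, keep only the pairs $(\mu,\theta)$ with
$$
\|v\|\le L,\qquad \sqrt{K/t_1}\le\|w\|\le\epsilon/\sqrt{t_0},\qquad \theta=v+\|w\|\vartheta,\quad\|\vartheta\|\le J.
$$
On this set the integrand is at least $\|w\|^{-d}\{\mathbb E_\vartheta(T_\mu\wedge K)^p-\epsilon^d\}$, and $d\theta=\|w\|^jd\vartheta$.

Since $(T\wedge K)^p\ge A\,g(\vartheta)(S\wedge K)^p$, the integral of the braces over $\|\vartheta\|\le J$ is at least
$$
\gamma:=A\{m_K-K^p\,\Pi(\|\vartheta\|>J)\}-\omega_jJ^j\epsilon^d,
$$
where $\omega_0=1$. Integrating $\|w\|^{-k}$ over the annulus, we obtain for large $t_1$
$$
L^j\,\gamma\,\frac{k\omega_k}{2}\log\frac{\epsilon^2t_1}{Kt_0}\ \le\ (L+J\epsilon/\sqrt{t_0})^j\,p\,\omega_dR^p\log\frac{t_1}{t_0}.
$$
Let $L\to\infty$, then $t_1\to\infty$, then $\epsilon\to0$, and finally $J\to\infty$. Since $k\omega_kA/2=p\,\omega_d$, this gives $m_K\le R^p$.

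(iii) Let $m=\inf_T\mathbb E[T^p]$, which is finite. By (i) and (ii), it suffices to show that $m\le\lim_{K\to\infty}m_K$.

Fix $\epsilon>0$ and define $h$ by $e^{-h}=\alpha(1-e^{-\epsilon})$. Take a level-$\alpha$ rule $T$ with $\mathbb E(T\wedge K)^p\le m_K+\epsilon$. Define $T'$ by starting at time $T\wedge K$ and waiting until the log-likelihood ratio has risen by $\epsilon$ if $T\le K$, or by $h$ if $T>K$. Then
$$\mathbb P(T'<\infty)\le\alpha e^{-\epsilon}+e^{-h}=\alpha.$$

Under $\mathbb Q$, the two waiting times $\sigma_\epsilon$ and $\sigma_h$ are independent of the past and have the law (S1) with $\nu=1/2$ and $a=\epsilon$ or $a=h$. The functional $\|X\|_*=(\mathbb EX^p)^{1/\max(p,1)}$ is subadditive, so
$$
\|T'\|_*\le\|T\wedge K\|_*+\|\sigma_\epsilon\|_*+\|\sigma_h\|_*\,\mathbb Q(T>K)^{1/\max(p,1)}.
$$
We have $\mathbb Q(T>K)\le(m+\epsilon)/K^p$, and $\|\sigma_\epsilon\|_*\to0$ as $\epsilon\to0$. Let $K\to\infty$ and then $\epsilon\to0$. ∎

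### S3.2 Proofs of Theorem 2 and Corollary 1

**Theorem 2.**

(i) By Theorem 1(iii) and Lemmas S1 and S3, $r_{1,1}^{1/2}\ge E[U^{1/2}]>q_1^{1/2}$.

(ii) Lemma S1 gives $r_{2,2}\ge2z$, while $\mathbb E[T_1]=2z=q_2$. Apply Theorem 1(i).

(iii) Lemmas S2 and S3 give $\mathbb E[T_\lambda^p]<q_d^p$ for some $\lambda$, and for $\lambda=1$ when $d\in\{3,4\}$. Apply Theorem 1(i).

(iv) As $d\to\infty$, $q_d\sim2p$. By (S1) and Stirling's formula,
$$(\mathbb E[T_\lambda^p])^{1/p}\sim\frac{2p}{e\nu^2}.$$
Taking $\lambda=1$ gives the limit $4/e$. Letting $\lambda\downarrow0$ gives $\limsup r_{d,d}/q_d\le1/e$.

Conversely, let $u$ be the upper $\alpha$-quantile of a standard normal variable $G$. For every level-$\alpha$ rule, the Neyman–Pearson lemma at time $t$ gives $\mathbb Q(T>t)\ge\Pr(G+u>\sqrt t)$. Hence $\mathbb E[T^p]\ge E(G+u)_+^{2p}$, and the $p$th root of the right side is asymptotic to $2p/e$. ∎

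**Corollary 1.**

(i) Take $\lambda$ from Theorem 2(iii). The moment $\mathbb E[T_\lambda^p]$ is continuous in the error level. So at error level $\alpha-\delta$ it remains below $q_d^p$ for small $\delta$. By Brownian scaling and Girsanov's theorem,
$$
n^pE_\theta\operatorname{Vol}(C_n^\lambda)=E_0\big[\operatorname{Vol}(C_1^\lambda)\,e^{\langle h,B_1\rangle-\|h\|^2/2}\big],\qquad h=\sqrt n\,\theta .
$$
The right side is continuous in $h$, because $\operatorname{Vol}(C_1^\lambda)\le\operatorname{Vol}(D_1^\lambda)\le\text{const}\cdot(1+\|B_1\|)^d$. The strict inequality therefore persists for small $\|h\|$. Intersecting with another CS cannot increase the volume, and coverage follows from a union bound.

(ii) The integer-time region contains $C_n^\lambda$, so it is a CS. Under $P_0$, its dilation by $\sqrt n$ has the law of $\bigcap_{i\le n}D^\lambda_{i/n}$. This set lies in $D_1^\lambda$. Its indicator converges to that of $C_1^\lambda$ outside the set
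$$
\Big\{x:\ \max_{t\le1}\big(\lambda\nu t\|x\|^2-\lambda\langle x,B_t\rangle\big)=z\Big\}. \tag{S8}
$$
The maximum is convex in $x$ and vanishes at $x=0$, so (S8) has Lebesgue measure zero. Dominated convergence completes the proof. ∎

### S3.3 Proof of Theorem 3

We use the notation of Section S2.3. Let $G_t=\int e^{\ell_t(\vartheta')}d\vartheta'$. Gaussian integration gives $G_t=e^{\ell_t(\vartheta)+\Xi_s/2}(2\pi/t)^{j/2}$. Therefore
$$
\log\{g(\vartheta)G_t\}=\Lambda_s-c(\vartheta),\qquad c(\vartheta)=k\log b+\log\frac{\Gamma(k/2)}{\Gamma(d/2)}. \tag{S9}
$$
Under $\Pi$, $b^{-2}$ has the $\mathrm{Beta}(k/2,j/2)$ law if $j\ge1$, and equals $1$ if $j=0$. So $c(\vartheta)$ is bounded below and has moments of all orders. Its mean $\bar c$ satisfies
$$
2\bar c=k\{\psi(d/2)-\psi(k/2)\}+2\log\frac{\Gamma(k/2)}{\Gamma(d/2)}.
$$
Thus (6) states that $r_{d,k}=\bar s+2\bar c+k-2+o(1)$.

**Lower bound.** For any level-$\alpha$ rule, (S9) and a change of measure give
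$$
\int\mathbb E_\vartheta\big[e^{c(\vartheta)-\Lambda_S};\,0<S<\infty\big]\,\Pi(d\vartheta)
=\int\mathbb E_\vartheta\big[G_T^{-1};\,0<T<\infty\big]\,d\vartheta
=\mathbb P(0<T<\infty)\le e^{-z}.
$$
Fix $c_0$. Apply Lemma S4 with $c=c(\vartheta)\wedge c_0$, and integrate against $\Pi$. Uniformly in $T$,
$$
\int\mathbb E_\vartheta F(S\wedge4z)\,\Pi(d\vartheta)\ge2\int(c(\vartheta)\wedge c_0)\,\Pi(d\vartheta)+k-2-o(1).
$$
By Theorem 1(ii) with $K=4z$, the right side is also a lower bound for $F(r_{d,k})$. For bounded $\gamma$ we have $F^{-1}(\gamma)=\bar s+\gamma+o(1)$. Letting $\alpha\to0$ and then $c_0\to\infty$ proves the lower bound in (6).

**Upper bound.** Let $M_t=\int e^{\ell_t}\,d\Pi$. By Ville's inequality, (7) is a level-$\alpha$ rule.

The ratio $M_t/G_t$ is the average of $g$ under a Gaussian law with covariance $I_j/t$, whose centre is at distance $\sqrt{\Xi_s/t}$ from $\vartheta$. Moreover,
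$$\log g(\vartheta')\ge\log g(\vartheta)-d\,\|\vartheta'-\vartheta\|/b.$$
Jensen's inequality and (S9) therefore give
$$
\log M_t\ge\Lambda_s-c(\vartheta)-d\sqrt{(\Xi_s+j)/s}.
$$

Put $\epsilon=d/\sqrt z$ and $\kappa=1-j/(2z)$, with $z$ large enough that $\epsilon<1$ and $\kappa\ge1/2$. For $s\ge z$,
$$2d\sqrt{(\Xi_s+j)/s}\le\epsilon(1+\Xi_s+j),\qquad \log(s/2)\le\log z+\frac{s}{2z}-1.$$
Hence $S\le\widetilde S$, where
$$
\widetilde S=\inf\{s\ge z:\ \kappa s+2N_s+(1-\epsilon)\Xi_s\ge h\},\qquad h=\bar s-j+2c(\vartheta)+\epsilon(1+j).
$$

From here on, expectations and norms are taken with $\vartheta\sim\Pi$, and $\varrho\ge1$ is arbitrary. For $s\ge z$, the event $\widetilde S>s$ implies $\kappa s+2N_s<h$. So $\|\widetilde S\|_\varrho=O(z)$. The Burkholder–Davis–Gundy inequality then gives
$$\|N_{\widetilde S}\|_\varrho=O(\sqrt z),\qquad \|\Xi_{\widetilde S}\|_\varrho\le\big\|\,\|W_{\widetilde S}\|^2\big\|_\varrho/z=O(1).$$

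Since $h\ge2z-O(1)$, the event $\widetilde S=z$ has exponentially small probability. Off this event, the inequality defining $\widetilde S$ is an equality at time $\widetilde S$. Expanding $h/\kappa$ gives
$$
\widetilde S-\bar s=-\frac2\kappa N_{\widetilde S}+2c(\vartheta)-\Xi_{\widetilde S}+o(1)\qquad\text{in }L^\varrho. \tag{S10}
$$

In particular, $\|\widetilde S-\bar s\|_\varrho=O(\sqrt z)$. Thus $\widetilde S/(2z)\to1$ in probability, so $\Xi_{\widetilde S}$ converges in law to $\chi^2_j$. Its moments are bounded, so $E\,\Xi_{\widetilde S}\to j$. Wald's identities $EN_{\widetilde S}=0$ and $EN_{\widetilde S}^2=E\widetilde S$, together with (S10), yield
$$
E(\widetilde S-\bar s)=2\bar c-j+o(1),\qquad E(\widetilde S-\bar s)^2=8z\,(1+o(1)).
$$

For $s\ge z$ and $x=s-\bar s$, Taylor's formula gives
$$
F(s)=x+\frac{p-1}{2\bar s}\,x^2+O\Big(\frac{|x|^3}{z^2}+\frac{|x|^{p+3}}{z^{p+2}}\Big).
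$$
Consequently,
$$EF(\widetilde S)=2\bar c-j+(d-2)+o(1)=2\bar c+k-2+o(1).$$
Theorem 1(i) now gives the upper bound in (6).

**Comparison with $q_d$.** The tail of the gamma distribution gives
$$q_d=2z+(d-2)\log z-2\log\Gamma(d/2)+o(1).$$
Subtracting yields the stated difference. It tends to $-\infty$ for $k\ge3$ and to $+\infty$ for $k=1$. For $k=2<d$ it has a positive limit. The case $k=d=2$ is Theorem 2(ii). ∎

### S3.4 Proof of Proposition 1

The construction is equivariant under invertible linear maps, so assume $\Sigma=I_d$. Put $H_n=\sum_{i\le n}\varepsilon_i$. The matrix $\widehat\Sigma_n$ does not depend on $\mu$, and it converges almost surely to $I_d$.

(i) The value $\mu=0$ is always covered. Take any sequence $\mu_m\ne0$, and write $\mu_m=h_me_m$ with $\|e_m\|=1$. Pass to a subsequence along which $e_m$ converges and $h_m$ converges in $[0,\infty]$.

Fix $\epsilon\in(0,1/2)$. With probability tending to one, $\|\widehat\Sigma_n^{-1}-I_d\|\le\epsilon$ for all $n\ge m$. On this event, miscoverage at time $n$ implies
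$$
-\lambda h_m\langle e_m,H_n\rangle+\lambda\epsilon h_m\|H_n\|-(1-\epsilon)\lambda^2h_m^2n/2\ \ge\ z. \tag{S11}
$$
In turn, (S11) implies $\|H_n\|\ge\lambda h_mn/6$. By the Hájek–Rényi inequality, the probability that this occurs for some $n\ge n_1$ is at most $\text{const}/(h_m^2n_1)$.

If $h_m$ stays away from zero, take $n_1=m$. The miscoverage probability then tends to zero.

If $h_m\to0$, take $n_1=\lceil K/h_m^2\rceil$ and apply Donsker's theorem to the earlier times. The upper limit of the miscoverage probability is at most
$$
\Pr\Big(\max_{t\le K}\big\{\lambda W^{(1)}_t+\lambda\epsilon\|W_t\|-(1-\epsilon)\lambda^2t/2\big\}\ge z\Big)+\frac{\text{const}}K,
$$
where $W$ is a standard Brownian motion in $\mathbb R^d$ with first coordinate $W^{(1)}$. As $\epsilon\to0$, the upper limit of the first term is at most $\alpha$, by Ville's inequality. Then let $K\to\infty$.

(ii) We have $x/\sqrt n\in\widehat C_n$ if and only if
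$$
\max_{m\le i\le n}\Big\{\lambda\nu\,\frac in\,x^\top\widehat\Sigma_i^{-1}x-\lambda\,x^\top\widehat\Sigma_i^{-1}\frac{H_i}{\sqrt n}\Big\}<z,
$$
where indices with singular $\widehat\Sigma_i$ are omitted. Any fixed finite set of indices contributes $o(1)$. By Donsker's theorem and $\widehat\Sigma_i\to I_d$, the maximum converges in law to the maximum in (S8), locally uniformly in $x$.

The sets $\sqrt n\,\widehat C_n\subseteq\sqrt n\,\widehat D_n$ are bounded in probability, and (S8) has measure zero. The continuous mapping theorem gives convergence of the volumes. The mean of the limit is given by Theorem 1(i). ∎
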